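# $\mathcal L_\wedge$: A Determinant Loss that Learns Linear Classifiers under Any Unknown Invertible Label Noise in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheap labels come with errors whose pattern is usually unknown. Xu, Cao, Kong and Wang showed that, under every invertible instance-independent noise, the true classifier minimizes a determinant-based loss. They did not show how to find it. Even for linearly separable classes, the available algorithms for this noise model take time exponential in the number of classes or in a power of the inverse margin.

We remove both exponential costs. Suppose that $C$ classes in $\mathbb R^d$ are pairwise separable with margin $\gamma$, and that the unknown transition matrix has smallest singular value at least $\sigma$. For any distribution of datapoints, our algorithm recovers the clean classes, up to their names, with error $\varepsilon$ in time
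$$d\cdot\big(C/(\sigma\varepsilon)\big)^{O(\log(1/\gamma))}.$$
It needs no clean labels and no diagonal dominance. Its core is a loss $\mathcal L_\wedge$ built from $2\times2$ determinants. We prove that a one-pass training rule drives this loss to zero, and that every predictor with small loss is accurate. The result also covers kernel classifiers, log-concave data without a margin, and learning from two views with no labels.

## 1 Introduction

Large training sets are often labeled by crowd workers, keyword rules or other models. Such sources make systematic mistakes. They may confuse similar classes, or give a rare class the label of a common one most of the time. The standard model describes these mistakes by a transition matrix $\mathbf T$ from true labels to observed labels, which the learner seldom knows.

Xu et al. [26] proved that knowing $\mathbf T$ is unnecessary in principle. Their loss $\mathcal L_{\mathrm{DMI}}$, based on Kong's determinant mutual information [17], changes by only a constant under any invertible $\mathbf T$. It therefore has the same minimizers on noisy and clean data. However, the loss is nonconvex, and their theorem does not bound the cost of minimizing it. This leaves a basic question: *if the classes are linearly separable, can they be learned efficiently under arbitrary unknown invertible noise?*

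The natural approaches do not answer it. Enumerating candidates for $\mathbf T$ takes time exponential in $C^2$. One can instead fit the noisy posterior and cluster its values, but with a fixed feature space this can require exponentially many features (Claim B.2). Starting from the observed labels and repairing them presumes that they are mostly right, which invertibility does not imply.

Our starting point is a much smaller determinant. Let $y$ be the one-hot clean label. Let $u$ be a predictor's output, written in the unknown coordinates that undo the noise. The minor
$$y_iu_j-y_ju_i$$
equals $u_j$ on class $i$, equals $-u_i$ on class $j$, and vanishes on every other class. It thus isolates a binary problem. Moreover, a change of coordinates acts linearly on the collection of all $2\times2$ minors. If we make the observable minors uncorrelated with a test function, the hidden ones become uncorrelated with it too.

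Suppose that $u$ were nonnegative. Multiplying the minor by the linear function that separates $i$ from $j$ would give a nonnegative quantity, and zero correlation would force $u_j=0$ on class $i$. The difficulty is that we cannot enforce nonnegativity in coordinates that we do not know. We overcome it with a test polynomial of logarithmic degree that depends on both the datapoint and the prediction, and that works for all signs of $u_i$ and $u_j$.

The loss $\mathcal L_\wedge$ measures all such correlations at once. Theorem 4.2 shows that
$$\mathcal L_\wedge(\text{noisy data};\text{predictor})\text{ is small}\ \Longrightarrow\ \text{the predictor separates the clean classes},$$
and that the left side can always be achieved. The running time is polynomial in $C$, $1/\sigma$ and $1/\varepsilon$ for a fixed margin, polynomial in $1/\gamma$ when the other parameters are fixed, and quasi-polynomial in all of them jointly. We know of no earlier quasi-polynomial algorithm for this problem.

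## 2 Related Work

For two classes, efficient learning under label noise is classical [5, 6, 15]. Unknown noise rates cause little trouble there, since there are only two of them. For many classes and a *known* invertible matrix, losses and perceptron updates can be corrected for the noise [19, 23], which gives polynomial time for linear classifiers. Some condition on the matrix is needed: Diakonikolas et al. [9] proved superpolynomial statistical query lower bounds for a known singular matrix with three classes. Recent robust multiclass algorithms [1, 8] tolerate adversarial corruption, but restrict both its amount and the distribution of datapoints.

Another line of work identifies an unknown matrix from noisy data. It uses anchor points [23], demixing [14], volume minimization [18], agreement among neighbors [27], or selective classification [7]. These methods rely on an accurate posterior estimate, a global optimization step, or additional structure in the data or the noise. As with $\mathcal L_{\mathrm{DMI}}$, their guarantees do not give an efficient algorithm in our setting.

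Our proof borrows from two areas. The test polynomial uses Newman's rational approximation [21], with denominators cleared as in Beigel, Reingold and Spielman [3]. Klivans and Servedio [16] used this technique for intersections of halfspaces with a margin. Beygelzimer et al. [4] used it for bandit multiclass learning, together with the kernel of [24], which we also use. Their polynomials represent a whole class, at a cost exponential in $C$ or in $1/\sqrt\gamma$. The minors let us treat two classes at a time.

Feeding a predictor's output back into its tests comes from multicalibration [10, 11, 12], and is related to the Isotron [13]. The form of our loss resembles the kernel calibration error [25]. The new ingredient is the proof that these inexpensive tests force correctness in an unknown basis.

## 3 Preliminaries

### 3.1 Problem settings

There are $C\ge2$ classes. A datapoint $X$ lies in the unit ball of $\mathbb R^d$, and its unobserved class is $Y\in\{1,\dots,C\}$. The learner receives i.i.d. copies of $(X,Z)$, where $Z\in\mathbb R^K$ and $\|Z\|\le1$.

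For label noise, $K=C$ and $Z$ is the one-hot encoding of the noisy label $\tilde Y$. Allowing a general $Z$ costs nothing in the proof. Logarithms are natural, and running times count real arithmetic operations.

**Assumption 3.1 (Independent noise).** There are vectors $t_1,\dots,t_C$ with $\mathbb E[Z\mid X,Y]=t_Y$.

Let $\mathbf T$ be the matrix with rows $t_c$. If $\tilde Y$ is independent of $X$ given $Y$, the assumption holds and $\mathbf T$ is the transition matrix.

**Assumption 3.2 (Informative noisy label).** $\mathbf T$ has rank $C$, and its $C$-th singular value is at least $\sigma>0$.

Note that $\|t_c\|\le1$ and $\sigma\le1$. These are the two assumptions of [26], with the second made quantitative. We add one on the clean classes.

**Assumption 3.3 (Separable classes).** For all $i\ne j$ there are vectors $w_{ij}=-w_{ji}$ of norm at most $1$ such that $\langle w_{ij},X\rangle\ge0$ almost surely on $\{Y=i\}$.

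The probability of falling within the margin is
$$\beta(\gamma):=\Pr\Big[\min_{j\ne Y}\langle w_{Yj},X\rangle<\gamma\Big].$$
The classes have *margin* $\gamma$ if $\beta(\gamma)=0$.

Assumption 3.3 holds for every multiclass linear classifier $\arg\max_c\langle W_c,x\rangle$. It also holds for every tree of halfspace tests whose leaves are distinct classes.

Permuting the classes together with the rows of $\mathbf T$ leaves the data unchanged. As in [26], a classifier $h$ can therefore be judged only up to a permutation $\pi$:
$$\operatorname{err}(h):=\min_\pi\Pr[\pi(h(X))\ne Y].$$

### 3.2 Determinant and polynomial concepts

For $z,g\in\mathbb R^K$, let $z\wedge g:=zg^\top-gz^\top$. Its entries are the $2\times2$ minors of the pair, and it vanishes exactly when $z$ and $g$ are linearly dependent. In the Frobenius inner product,
$$\tfrac12\langle z\wedge g,\ z'\wedge g'\rangle=\det\begin{pmatrix}\langle z,z'\rangle&\langle z,g'\rangle\\ \langle g,z'\rangle&\langle g,g'\rangle\end{pmatrix}.\tag{1}$$

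For nonzero vectors, $\delta(g,g')$ denotes the sine of the angle between the lines that they span. It satisfies the triangle inequality, since for unit vectors it equals $\|gg^\top-g'g'^\top\|_F/\sqrt2$.

For vectors in the unit balls, we use the kernel
$$\kappa(x,g;x',g'):=\frac1{(2-\langle x,x'\rangle)(2-\langle g,g'\rangle)}\in(0,1].$$
Expanding both geometric series shows that it has the feature map
$$\phi(x,g)=\bigoplus_{r,s\ge0}2^{-(r+s+2)/2}\,x^{\otimes r}\otimes g^{\otimes s}.\tag{2}$$

For a polynomial $F$, let $\|F\|_1$ be the sum of the absolute values of its coefficients. The next lemma supplies the test polynomial. It is proved in Appendix B.

**Lemma 3.4 (Test polynomial).** For all integers $L,M\ge1$ there is a polynomial $F(u,v,\ell)$ of degree at most $240LM$, with $\|F\|_1\le8$, such that:

1. $F(v,u,-\ell)=-F(u,v,\ell)$.
2. If $u,v\in[-1,1]$ and $\ell\in[0,1]$, then $vF(u,v,\ell)\ge-4e^{-320LM}$.
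3. If in addition $\ell\ge e^{-L}$ and $|u|,|v|\ge e^{-M}$, then $vF(u,v,\ell)\ge\frac14e^{-242LM}$.

The gain in part 3 is much larger than the possible loss in part 2, and neither bound depends on the signs of $u$ and $v$.

## 4 $\mathcal L_\wedge$: A Noise-robust Loss Function that Can Be Minimized

### 4.1 Method overview

A *predictor* $g$ maps datapoints to unit vectors in $\mathbb R^K$. We want $g(X)$ to lie on the line spanned by $t_Y$. Different classes have different lines, so clustering the outputs will then give a classifier.

Let $(X,Z)$ and $(X',Z')$ be independent examples, and write $G=g(X)$ and $G'=g(X')$. Our loss is
$$\mathcal L_\wedge(g):=\mathbb E\left[\kappa(X,G;X',G')\,\det\begin{pmatrix}\langle Z,Z'\rangle&\langle Z,G'\rangle\\ \langle G,Z'\rangle&\langle G,G'\rangle\end{pmatrix}\right].$$
By (1) and (2),
$$\mathcal L_\wedge(g)=\tfrac12\big\|\mathbb E[(Z\wedge G)\otimes\phi(X,G)]\big\|^2\ge0.\tag{3}$$

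Training starts from any constant predictor $g_1$. On the $n$-th example $(x_n,z_n)$, put $o_n=g_n(x_n)$ and define
$$v_n(x)=\kappa\big(x,g_n(x);x_n,o_n\big)\,(z_n\wedge o_n)\,g_n(x),\qquad g_{n+1}(x)=\frac{g_n(x)+\eta v_n(x)}{\|g_n(x)+\eta v_n(x)\|}.\tag{4}$$
The result is a normalized residual network with one layer per example. Each layer reads both the input and the preceding output. Appendix A gives the full process.

The loss controls the minors in every coordinate system at once.

**Lemma 4.1 (Small loss gives small correlations).** Let $F$ be a polynomial of degree at most $D$. Evaluate each of its arguments at a linear form $\langle w,X\rangle$ or $\langle w,G\rangle$ with $\|w\|\le1$, where $w$ may differ between arguments. Then for all $a,b\in\mathbb R^K$,
$$\Big|\mathbb E\big[(\langle a,t_Y\rangle\langle b,G\rangle-\langle b,t_Y\rangle\langle a,G\rangle)\,F\big]\Big|\le\|a\|\,\|b\|\,\|F\|_1\,2^{D/2+1}\sqrt{\mathcal L_\wedge(g)}.$$

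*Proof.* By Assumption 3.1, we may replace $t_Y$ by $Z$. The factor in parentheses then equals $\langle\frac12a\wedge b,\ Z\wedge G\rangle$. By (1), $\|\frac12a\wedge b\|_F\le\|a\|\|b\|/\sqrt2$.

By (2), each monomial of $F$ is the inner product of $\phi(X,G)$ with a fixed vector of norm at most $2^{D/2+1}$. Hence $F=\langle\omega,\phi(X,G)\rangle$ for some $\omega$ with $\|\omega\|\le\|F\|_12^{D/2+1}$. The claim follows from Cauchy–Schwarz and (3). ∎

### 4.2 Theoretical justification

**Theorem 4.2 (Main Theorem).** Under Assumptions 3.1–3.3, $\mathcal L_\wedge$ has the following properties.

**legal.** Suppose that $\beta(\gamma)\to0$ as $\gamma\to0$. Then $\mathcal L_\wedge(g)=0$ if and only if $g(X)=\pm t_Y/\|t_Y\|$ almost surely.

**noise-robust.** Let $L,M\ge1$ be integers with $e^{-M}\le\sigma/C$. Every predictor with $\mathcal L_\wedge(g)\le K^{-2}e^{-700LM}$ satisfies
$$\mathbb E\,\delta(g(X),t_Y)^2\le\frac{C^2}{\sigma^2}\big(\beta(e^{-L})+4e^{-M}\big).\tag{5}$$

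**efficient.** Let $\varepsilon,\gamma\in(0,\frac12]$. Suppose that the classes have margin $\gamma$, or more generally that $\beta(\gamma)\le10^{-5}\varepsilon\sigma^4/C^3$. Given $C,\sigma,\gamma,\varepsilon$, Algorithm 1 returns, with probability at least $0.9$, a classifier $h$ with $\operatorname{err}(h)\le\varepsilon$. It uses $O(N)$ examples and $O((d+K)N^2)$ operations, where
$$N=K^4\big(C/(\sigma\varepsilon)\big)^{O(\log(1/\gamma))}.$$

*Proof.* We first prove noise-robustness, which the other two parts use.

Write $\mathcal L=\mathcal L_\wedge(g)$, $\zeta=e^{-M}$, $\beta=\beta(e^{-L})$ and $y_c=\mathbb 1[Y=c]$. Let $a_1,\dots,a_C$ be the columns of the pseudoinverse of $\mathbf T$. Then $\langle a_c,t_Y\rangle=y_c$ and $\|a_c\|\le1/\sigma$. Define the hidden coordinates
$$u_c:=\langle\sigma a_c,G\rangle\in[-1,1].$$
Lemma 4.1 with $a=a_i$ and $b=\sigma a_j$ gives
$$\big|\mathbb E[(y_iu_j-y_ju_i)F]\big|\le\sigma^{-1}\|F\|_1\,2^{D/2+1}\sqrt{\mathcal L}.\tag{6}$$

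*Step 1: the true coordinate and a wrong one are rarely both large.* Fix $i\ne j$ and let $\ell=\langle w_{ij},X\rangle$. With $F$ from Lemma 3.4, set
$$\Delta=(y_iu_j-y_ju_i)\,F(u_i,u_j,\ell).$$
There are three cases.

- If $Y=i$, then $\Delta=u_jF(u_i,u_j,\ell)$ and $\ell\ge0$.
- If $Y=j$, then $\Delta=u_iF(u_j,u_i,-\ell)$ by part 1 of the lemma, and $-\ell\ge0$.
- Otherwise $\Delta=0$.

Thus $\Delta\ge-4e^{-320LM}$ almost surely. On the event
$$B_{ij}=\{Y=i,\ \ell\ge e^{-L},\ |u_i|\ge\zeta,\ |u_j|\ge\zeta\}$$
we have $\Delta\ge\frac14e^{-242LM}$. On the other hand, (6) and $\sigma^{-1}\le e^M$ give
$$\mathbb E\Delta\le16e^M\,2^{120LM}e^{-350LM}\le e^{-262LM}.$$
Consequently,
$$\Pr[B_{ij}]\le4e^{-20LM}+16e^{-78LM}\le\zeta^{18}.$$

Outside all the events $B_{ij}$ and the event defining $\beta$, we have $|u_Yu_j|\le\zeta$ for every $j\ne Y$. Since $C\zeta\le1$, it follows that
$$\mathbb E\sum_{j\ne Y}|u_Yu_j|\le C(\zeta+\beta+C^2\zeta^{18})\le C(\beta+2\zeta).\tag{7}$$

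*Step 2: the wrong coordinates are small.* Inequality (7) still permits confident mistakes, where $u_Y$ is small and another coordinate is large. To exclude them, apply (6) with $F=u_j$:
$$\mathbb E[y_iu_j^2]\le\mathbb E[y_ju_iu_j]+3\sqrt{\mathcal L}/\sigma.$$
The hypotheses imply
$$3CK\sqrt{\mathcal L}/\sigma\le3\zeta^{349}\le\zeta.\tag{8}$$
Summing over ordered pairs $i\ne j$ and using (7) and (8), we get
$$\mathbb E\sum_{j\ne Y}u_j^2\le C(\beta+3\zeta).\tag{9}$$

*Step 3: the output is close to the correct line.* Decompose
$$G=\sigma^{-1}\sum_cu_ct_c+G^\perp,$$
where $G^\perp$ is orthogonal to every $t_c$. Let $b$ be a unit vector orthogonal to every $t_c$. Lemma 4.1 with $a=a_i$ and $F=\langle b,G\rangle$ gives
$$\mathbb E[y_i\langle b,G\rangle^2]\le3\sqrt{\mathcal L}/\sigma.$$
Sum over $i$ and over an orthonormal basis of such vectors $b$. By (8), $\mathbb E\|G^\perp\|^2\le\zeta$.

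Since $G$ is a unit vector, $\delta(G,t_Y)$ is its distance from the line spanned by $t_Y$. Therefore
$$\delta(G,t_Y)^2\le\frac1{\sigma^2}\Big\|\sum_{j\ne Y}u_jt_j\Big\|^2+\|G^\perp\|^2\le\frac C{\sigma^2}\sum_{j\ne Y}u_j^2+\|G^\perp\|^2.$$
Taking expectations and using (9) proves (5).

*Legality.* If $\mathcal L=0$, let $L,M\to\infty$ in (5). Conversely, if $G$ is parallel to $t_Y$, then $\mathbb E[Z\wedge G\mid X,Y]=0$, so (3) vanishes.

*Efficiency: training reduces the loss.* Put $\zeta_0=10^{-5}\varepsilon\sigma^4/C^3$ and choose
$$L=\lceil\log(1/\gamma)\rceil,\quad M=\lceil\log(1/\zeta_0)\rceil,\quad N=\lceil3600K^4e^{1400LM}\rceil,\quad\eta=2/\sqrt N.\tag{10}$$
This $N$ has the stated order.

The matrix $z_n\wedge o_n$ is antisymmetric and has operator norm at most $1$. Hence $v_n(x)\perp g_n(x)$ and $\|v_n(x)\|\le1$. The denominator in (4) therefore lies in $[1,1+\eta^2/2]$, and
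$$\|g_{n+1}(x)-g_n(x)-\eta v_n(x)\|\le\eta^2/2.$$

Let $\Phi_n=\mathbb E\langle Z,g_n(X)\rangle\in[-1,1]$, where the expectation is over the training data and a fresh example $(X,Z)$. For any vector $g$,
$$\langle Z,(z_n\wedge o_n)g\rangle=\langle Z,z_n\rangle\langle g,o_n\rangle-\langle Z,o_n\rangle\langle g,z_n\rangle,$$
which is the determinant in the loss. The example $(x_n,z_n)$ is independent of $g_n$, so $\mathbb E\langle Z,v_n(X)\rangle=\mathbb E\mathcal L_\wedge(g_n)$. It follows that
$$\Phi_{n+1}\ge\Phi_n+\eta\,\mathbb E\mathcal L_\wedge(g_n)-\eta^2/2.$$
Let $\tau$ be uniform on $\{1,\dots,N\}$. Summing over $n$ gives
$$\mathbb E\mathcal L_\wedge(g_\tau)\le\frac2{\eta N}+\frac\eta2=\frac2{\sqrt N}\le\frac1{30}K^{-2}e^{-700LM}.$$
By Markov's inequality, $g=g_\tau$ satisfies the hypothesis of (5) except with probability $1/30$. Fix such a $g$.

*Efficiency: clustering recovers the classes.* Call an example *good* if $\delta(g(X),t_Y)\le\sigma/5$. Both $\beta(e^{-L})$ and $e^{-M}$ are at most $\zeta_0$. By (5), an example fails to be good with probability at most
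$$125C^2\zeta_0/\sigma^4=\varepsilon/(800C).$$

For $i\ne j$ and any real $r$, Assumption 3.2 gives $\|t_i-rt_j\|\ge\sigma$. Hence $\delta(t_i,t_j)\ge\sigma$. The outputs of two good examples are therefore within $2\sigma/5$ if their classes agree, and at least $3\sigma/5$ apart otherwise.

Algorithm 1 draws $m=\lceil20C/\varepsilon\rceil\le21C/\varepsilon$ fresh points. Except with probability $21/800$, all of them are good. In that case it selects exactly one center from each class that appears, and it assigns every good example from these classes to the correct center.

Let $p_c=\Pr[Y=c]$. The expected total mass of the classes that do not appear is
$$\sum_cp_c(1-p_c)^m\le\frac C{em}\le\frac\varepsilon{20e}.$$
This mass exceeds $\varepsilon/2$ with probability at most $1/(10e)$. The three failure probabilities sum to less than $0.1$. Outside these failures,
$$\operatorname{err}(h)\le\varepsilon/2+\varepsilon/(800C)\le\varepsilon.$$

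Finally, one layer of (4) takes $O(d+K)$ operations, because $(z\wedge o)g=z\langle o,g\rangle-o\langle z,g\rangle$. We pass at most $N+m\le2N$ points through at most $N$ layers. ∎

## 5 Applications

The results in this section are consequences of Theorem 4.2. We report no experiments.

### 5.1 Minimizing $\mathcal L_{\mathrm{DMI}}$ and recovering the transition matrix

Consider label noise with $K=C$. The loss of [26] is $\mathcal L_{\mathrm{DMI}}(h)=-\log|\det\mathbf Q|$, where $\mathbf Q$ is the joint distribution matrix of $h(X)$ and $\tilde Y$. Our algorithm finds an approximate global minimizer of it.

**Corollary 5.1.** Suppose that every class has probability at least $p$, and that $\varepsilon\le p/4$. Whenever Algorithm 1 succeeds, $\mathcal L_{\mathrm{DMI}}(h)$ is within $4\varepsilon/p$ of its infimum over all classifiers. After renaming the classes, also
$$\|\mathbb E[Z\mid h(X)=c]-t_c\|\le3\varepsilon/p\quad\text{for every }c.$$

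*Proof.* Rename the outputs so that $\Pr[h(X)\ne Y]\le\varepsilon$. Let $S_{yc}=\Pr[h(X)=c\mid Y=y]$ and $e_y=1-S_{yy}$. Then $\sum_ye_y\le\varepsilon/p\le1/4$ and $\mathbf Q=S^\top\operatorname{diag}(p_c)\mathbf T$.

Every classifier has such a factorization with a stochastic matrix, whose determinant has absolute value at most $1$. So the excess loss of $h$ is at most $-\log|\det S|$. Ostrowski's inequality [22] states that a strictly row diagonally dominant matrix satisfies $|\det S|\ge\prod_y(|S_{yy}|-\sum_{c\ne y}|S_{yc}|)$. Thus
$$|\det S|\ge\prod_y(1-2e_y)\ge1-2\varepsilon/p,$$
which proves the first claim.

For the second, the cell $\{h(X)=c\}$ has mass at least $3p/4$. At most $\varepsilon$ of this mass comes from other classes, and $\|t_y-t_c\|\le2$. ∎

### 5.2 Data without a margin

**Corollary 5.2.** Let $X\in\mathbb R^d$, now possibly unbounded, have mean zero and identity covariance. Suppose that its projection on every unit vector has density at most $A$, where $A\ge1$. Suppose also that each pair of classes is separated by an affine hyperplane. Under Assumptions 3.1 and 3.2, error $\varepsilon$ is achievable with probability $0.9$ in time
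$$\operatorname{poly}(K)\cdot\exp\!\Big(O\big(\log^2(ACd/(\sigma\varepsilon))\big)\Big).$$

Every isotropic log-concave distribution qualifies, with $A=1$ [20].

*Proof.* Replace $x$ by $(x,1)/\|(x,1)\|$. Assumption 3.3 then holds with unit vectors $(w,b)$. For $t\le1/4$, we claim that
$$\Pr[|\langle w,X\rangle+b|\le t]\le(2A+4)t^{2/3}.$$
If $\|w\|\ge t^{1/3}$, this follows from the density bound. Otherwise $|b|\ge3/4$, so the event requires $|\langle w,X\rangle|\ge1/2$, and Chebyshev's inequality applies.

Also, $\Pr[\|(X,1)\|>\gamma^{-1/4}]\le(d+1)\sqrt\gamma$. Taking $t=\gamma^{3/4}$ gives
$$\beta(\gamma)\le\big(d+1+C^2(2A+4)\big)\sqrt\gamma.$$
Theorem 4.2 therefore applies with $1/\gamma$ polynomial in $ACd/(\sigma\varepsilon)$. ∎

### 5.3 Kernels and other supervision

The algorithm uses datapoints only through inner products, and $N$ does not depend on $d$. The theorem therefore holds for classes that are separable in the feature space of any kernel bounded by $1$. The cost of a kernel evaluation replaces $d$.

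The vector $Z$ need not encode a single label. It can be a scaled indicator of a set of candidate labels, or a vector of keyword frequencies, provided that Assumptions 3.1 and 3.2 hold.

In particular, $Z$ can be a second view of the datapoint that is independent of $X$ given the class and has linearly independent class means. The theorem then recovers the classes from *unlabeled* pairs, and only the first view has to be separable. This is a multiclass counterpart, with a margin and in quasi-polynomial time, of Balcan and Blum's co-training theorem for two classes [2].

## 6 Conclusion and Discussion

We have shown that linearly separable classes can be learned in quasi-polynomial time under an unknown invertible transition matrix, whenever the margin and the smallest singular value are inverse polynomial. The full determinant of [26] identifies the correct classifier. Its $2\times2$ counterpart makes that classifier reachable, because it separates pairs of classes without first locating them.

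The result has limits. The constants in the exponent are large and have not been optimized, so the bound is not a practical recommendation. The clean classes must be separable, and the noise must be instance-independent. We have neither an algorithm that is polynomial in all parameters jointly nor a lower bound excluding one. The case of arbitrary distributions with exponentially small margin also remains open.

## A Training Process

**Algorithm 1: Learning with $\mathcal L_\wedge$.**

**Require:** independent examples $(x,z)$ and the parameters $C,\sigma,\gamma,\varepsilon$.

1. Set $N$ and $\eta$ by (10). Draw $\tau$ uniformly from $\{1,\dots,N\}$.
2. Let $g_1$ be a constant unit vector.
3. For $n=1,\dots,\tau-1$, draw $(x_n,z_n)$, compute $o_n=g_n(x_n)$, and store $(x_n,z_n,o_n)$. This defines $g_{n+1}$ through (4).
4. Put $g=g_\tau$. Draw $m=\lceil20C/\varepsilon\rceil$ fresh datapoints.
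5. Go through these points in order. Keep $g(x)$ as a center if its $\delta$-distance from every earlier center exceeds $\sigma/2$. Stop if there are $C$ centers.
6. **Return** the classifier $h$ that maps $x$ to the index of the center nearest to $g(x)$ in $\delta$-distance.

## B Other Proofs

For a real $R\ge4$ and an integer $D\ge2$, let $s=R/(D-1)$. Define the Newman-type polynomial
$$P_{R,D}(t)=\prod_{k=0}^{D-1}\left(\frac{t+e^{-ks}}{1+e^{-ks}}\right)^2,\qquad\theta_{R,D}=\max_{e^{-R}\le t\le1}\frac{P_{R,D}(-t)}{P_{R,D}(t)}.$$

**Claim B.1.** The polynomial $P=P_{R,D}$ is nonnegative and has degree $2D$. Its coefficients are nonnegative and sum to $1$. Moreover:

- (a) On $[0,1]$, $P$ is increasing, $t^{2D}\le P(t)\le1$, and $P(-t)\le P(t)$.
- (b) $P(e^{-R})\le e^{-RD/2}$.
- (c) $\theta_{R,D}\le\tanh(s/2)$. If $s\le1/2$, then also $\theta_{R,D}\le e^{-1/s}$.

*Proof.* The opening assertions and (a) hold factor by factor.

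For (b), use $e^{-R}\le e^{-ks}$ to obtain
$$P(e^{-R})\le\prod_k(2e^{-ks})^2=4^De^{-RD}\le e^{-RD/2}.$$

For (c), write $t=e^{-r}$ with $r\in[0,R]$. Then
$$\frac{P(-t)}{P(t)}=\prod_k\tanh^2\frac{|r-ks|}2.$$
Every factor is at most $1$, and some node $ks$ lies within $s$ of $r$. This gives the first bound.

Now suppose that $s\le1/2$. The point $r$ belongs to a closed interval of length $1$ inside $[0,R]$. This interval contains at least $\lfloor1/s\rfloor\ge2/(3s)$ nodes. Each of them contributes a factor of at most $\tanh^2(1/2)<e^{-3/2}$, which gives the second bound. ∎

*Proof of Lemma 3.4.* Let
$$p=P_{16L,\,40M},\qquad q=P_{16M,\,40L},$$
and let $\theta_p,\theta_q$ be the corresponding maximal ratios. Put
$$A(v)=q(v)-q(-v),\qquad B(v)=q(v)+q(-v),$$
$$F(u,v,\ell)=p(\ell)B(u)A(v)-p(-\ell)A(u)B(v).$$
Part 1 is immediate. The degree is at most $80M+160L\le240LM$. Since $\|p\|_1=1$ and $\|A\|_1,\|B\|_1\le2$, we have $\|F\|_1\le8$.

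We next compare the two ratios. The node spacings of $p$ and $q$ are at most $L/(2M)$ and $M/(2L)$, respectively. With $r=\max(L/M,M/L)\ge1$, one spacing is at most $r/2$ and the other is at most $1/(2r)$. Call the corresponding ratios $\theta$ and $\theta'$. Claim B.1(c) gives
$$\frac{1-\theta}{1+\theta}\ge e^{-r/2},\qquad\theta'\le e^{-2r}\le\tfrac12e^{-r/2}.$$
Hence $1-\theta-\theta'-\theta\theta'\ge\frac12e^{-r/2}$. The left side is symmetric in the two ratios. Dividing by $1+\theta_q\le2$ and using $r\le LM$, we get
$$\frac{1-\theta_q}{1+\theta_q}-\theta_p\ge\tfrac14e^{-LM}.\tag{11}$$

Let $u,v\in[-1,1]$ and $\ell\in[0,1]$. By Claim B.1(a), we have $vA(v)\ge0$ and $|A(u)|\le B(u)$. Therefore
$$vF(u,v,\ell)\ge|v|\,B(u)\big[p(\ell)|A(v)|-p(-\ell)B(v)\big].\tag{12}$$

First suppose that $|v|<e^{-16M}$ or $\ell<e^{-16L}$. By Claim B.1(b), either $q(|v|)$ or $p(\ell)$ is at most $e^{-320LM}$. Since $B(v)\le2q(|v|)\le2$, and likewise $B(u)\le2$, inequality (12) gives
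$$vF\ge-B(u)B(v)p(\ell)\ge-4e^{-320LM}.$$

In the remaining case, $|A(v)|/B(v)\ge(1-\theta_q)/(1+\theta_q)$ and $p(-\ell)\le\theta_p\,p(\ell)$. By (11) and (12),
$$vF\ge\tfrac14e^{-LM}\,|v|\,B(u)B(v)\,p(\ell)\ge0.\tag{13}$$
The two cases prove part 2.

Under the hypotheses of part 3, inequality (13) applies. By Claim B.1(a), each of $B(u)$, $B(v)$ and $p(\ell)$ is at least $e^{-80LM}$. Also $|v|\ge e^{-LM}$. Hence $vF\ge\frac14e^{-242LM}$. ∎

The last claim explains why the features in (4) depend on the current prediction. It applies the standard dimension argument for parity functions.

**Claim B.2.** Let $C=n+1$, and let $x$ be uniform on $\{-1,1\}^n$. For every space $V$ of real functions of $x$ with $\dim V<2^{n-1}$, there is a labeling $Y$ with the following two properties.

- The classes have margin $C^{-3/2}$ for the datapoint $X=(x,1)/\sqrt C$.
- Every vector-valued function $f$ with coordinates in $V$ satisfies $\mathbb E\|f(x)-y\|^2>1/(2C)$, where $y$ is the one-hot encoding of $Y$.

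*Proof.* For $S\subseteq\{1,\dots,n\}$, let $Y\in\{0,\dots,n\}$ count the coordinates in $S$ that equal $-1$. Any two nonempty classes are separated by a function $\sum_{k\in S}x_k-b$ with $|b|\le n$ and with absolute value at least $1$ on both classes. Its coefficient vector has norm at most $\sqrt{n+n^2}\le C$, which gives the margin. An empty class is separated from the others by the constant coordinate.

The parities $\chi_S=\prod_{k\in S}x_k$ form an orthonormal basis, so the squared norms of their projections onto $V$ sum to $\dim V$. Some $\chi_S$ therefore has squared distance greater than $1/2$ from $V$. For this $S$, the identity $\chi_S=\sum_c(-1)^cy_c$ gives
$$\tfrac12<\mathbb E\Big(\sum_c(-1)^c\big(f_c(x)-y_c\big)\Big)^2\le C\,\mathbb E\|f(x)-y\|^2.\qquad∎$$
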